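# A necessary and sufficient planning horizon condition for strong duality in countably infinite linear programs on sequence lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghate proved that a countably infinite linear program and its natural dual satisfy strong duality if the constraint series are continuous and optimal solutions of finite truncations have an accumulation point. This condition is not necessary: we give a bidiagonal problem where strong duality holds but every choice of truncations fails. We obtain a necessary and sufficient condition by adding a vanishing tolerance to the truncations.

We keep Ghate's summability hypotheses. We suppose that the variable spaces are Banach sequence lattices with the Fatou property, and that the constraint series are continuous on their unit balls. Continuity is automatic in weighted $\ell_p$ spaces with $1<p\le\infty$, and it cannot be dropped in $\ell_1$. We construct one sequence of truncations, independent of the costs and the right hand side, such that strong duality holds if and only if their optimal solutions have a bounded subsequence. The lower limit of the norms of these solutions equals the least norm of an optimal primal-dual pair. The same truncations give an exact formula for the duality gap whenever both problems are feasible. For staircase problems with primal space $\ell_p$, $p<\infty$, explicit horizons work with any positive vanishing tolerances that are not $p$-summable. This threshold is sharp for those horizons.

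## 1 Introduction

A countably infinite linear program (CILP) has countably many variables and countably many constraints. Such programs model infinite-horizon planning, flows in infinite networks, and countable-state Markov decision processes [5, 21, 22]. We say that *strong duality* holds when a CILP and its dual both have optimal solutions and their values agree. Our aim is to characterize this property through finite truncations.

### 1.1 Challenges in characterizing strong duality

Interior point conditions are the usual route to duality in infinite dimensions [1, 20]. The multipliers they produce may fail to be sequences, a difficulty that Martin, Ryan and Stern [16] named the Slater conundrum. Ghate [5] responded by choosing the primal and dual spaces together, so that the dual is written with the ordinary transpose. He called this the natural dual.

Abstract characterizations of duality are available. Khanh, Khoa and Mo [10] give recent ones for conic programs and review the earlier closedness conditions. Luc and Volle [15] give necessary and sufficient conditions for infinite monotropic programs, and also consider duals with finite support. We seek instead a characterization through the optimal solutions of finite problems.

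### 1.2 Limitations of the planning horizon approach

Romeijn, Smith and Bean [22] and Romeijn and Smith [21] proved duality for staircase CILPs by passing to the limit in finite truncations. Theorem 3.2 of Ghate [5] extends this method to general matrices. It assumes that the truncations have optimal solutions in sets on which the rows and columns are continuous, and that these solutions accumulate in those sets. Related arguments cover monotropic programs [6] and packing and covering problems [19]. Convergent approximations are also known under moment bounds [11] and under an inf-sup condition [18]. These results give sufficient conditions.

The obstacle to a converse is the end effect. Deleting variables disturbs the constraints that remain, and deleting constraints does the same in the dual. In $\ell_\infty$ the deleted tail need not be small. Keeping more columns protects the primal constraints but creates new dual constraints to protect, and keeping more rows has the opposite effect.

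### 1.3 Our contributions

We turn Theorem 3.2 of [5] into an equivalence. Our truncations contain a tolerance $\varepsilon$ and reduce to ordinary truncations when $\varepsilon=0$. Hypotheses A1–A4 below require Ghate's summability conditions, lattice norms with the Fatou property, and continuity of rows and columns on the unit balls. Under them, one sequence of truncations satisfies

$$\liminf_{n\to\infty}\ \big(\text{norm of an optimal pair of the }n\text{th truncation}\big)=\text{least norm of an optimal pair of the CILP}$$

for all admissible costs and right hand sides (Theorem 3.4). Both sides are infinite exactly when strong duality fails. The same sequence determines the duality gap, even when the optimal values are not attained (Theorem 4.1). If the norms may be chosen to suit the problem, an equivalence holds without any continuity hypothesis in all solid spaces that contain strictly positive sequences (Corollary 3.5). To our knowledge, these are the first converses to Ghate's theorem.

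Several ingredients are known. The tolerance combines Tikhonov regularization with the residual method [8], and symmetric primal-dual pairs with norm terms appear in Eremin [4]. The link between solvability and bounded regularized solutions is classical in Hilbert space; see [2], and [17] for linear equations in Banach spaces. Rectangular sections of infinite linear systems are studied in [9, 13].

The new step is Lemma 2.3: absolute summability alone lets us make the primal and dual end effects small at the same time, in any pair of lattices satisfying A3. Its proof uses the idea of Lozanovskii's factorization [7, 14]. Our general sequence of truncations comes from a compactness argument. Section 5 gives explicit sequences, and Section 6 derives a sufficient condition that involves feasibility alone.

## 2 Problem formulation, weak duality, end effects

Let $A=(a_{ij})$ be a doubly infinite matrix and let $b,c\in\mathbb R^{\mathbb N}$. We write $u\cdot v=\sum_k u_kv_k$, and $e^k$ for the $k$th unit vector. The sequence $u_S$ agrees with $u$ on $S$ and is zero elsewhere. Absolute values and positive parts are taken entrywise.

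Let $X,Y\subseteq\mathbb R^{\mathbb N}$ be subspaces that contain all finitely supported sequences. Consider

$$(P)\qquad V(P)=\inf\{c\cdot x:\ Ax=b,\ x\ge0,\ x\in X\},$$

$$(D)\qquad V(D)=\sup\{b\cdot y:\ A^\top y\le c,\ y\in Y\}.$$

Hypotheses H1–H5 of [5] amount to the following two, which we assume throughout.

**A1.** The series $c\cdot x$ and $b\cdot y$ converge for all $x\in X$ and $y\in Y$.

**A2.** $\sum_{i,j}|a_{ij}x_jy_i|<\infty$ for all $x\in X$ and $y\in Y$.

Taking unit vectors in A2 shows that the row and column series converge absolutely. Write $s=c-A^\top y$. For a feasible pair $(x,y)$, A2 allows the sums to be interchanged, which gives

$$c\cdot x-b\cdot y=\sum_j x_js_j\ \ge 0. \tag{1}$$

This identity contains the weak duality and complementary slackness theorems of [5]. An *optimal pair* is a feasible pair with equal objective values, or equivalently one with $x_js_j=0$ for all $j$. Strong duality means that an optimal pair exists.

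A norm is *monotone* if $|u|\le|v|$ implies $\|u\|\le\|v\|$. Its dual norm is

$$\|w\|_*=\sup\{|w|\cdot|u|:\ u\text{ finitely supported},\ \|u\|\le1\}\in[0,\infty].$$

A space is *solid* if, together with $v$, it contains every $u$ with $|u|\le|v|$. Convergence, continuity and compactness always refer to the product topology. Our main results use two more hypotheses.

**A3.** The spaces $X$ and $Y$ are solid and carry monotone norms whose closed unit balls are compact.

**A4.** Each function $x\mapsto(Ax)_i$ is continuous on the unit ball of $X$. Each function $y\mapsto(A^\top y)_j$ is continuous on the unit ball of $Y$.

Hypothesis A3 says that $X$ and $Y$ are Banach sequence lattices with the Fatou property. It makes the norms lower semicontinuous, and dual norms always are. It holds for weighted $\ell_p$ spaces with $1\le p\le\infty$, for their finite products, and for mixed spaces such as $\ell_\infty(\ell_1)$. Hypothesis A4 is conditions C3 and C4 of [5], imposed on balls.

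Vectors indexed by columns are measured with the norm of $X$ or its dual. Vectors indexed by rows are measured with the norm of $Y$ or its dual.

**Lemma 2.1.** *Under A3, $\|b\|_*$ and $\|c\|_*$ are finite, and there is a constant $\kappa$ such that $\sum_{i,j}|a_{ij}x_jy_i|\le\kappa\|x\|\|y\|$ on $X\times Y$.*

*Proof.* If there is no such $\kappa$, there are $x^k,y^k\ge0$ of norm at most $2^{-k}$ for which the double sum exceeds $k$. The partial sums of $\sum_kx^k$ and $\sum_ky^k$ increase and stay in the compact unit balls. Their limits therefore lie in $X$ and $Y$, and they violate A2. By solidity the series in A1 converge absolutely, so the same argument applies to $b$ and $c$. ∎

In particular, every row and column has finite dual norm. If $X$ is a weighted $\ell_p$ space with $1<p\le\infty$, the dual norms of the tails of a row tend to zero. The row series then converges uniformly on the unit ball, so the first half of A4 is automatic. The same holds for $Y$ and the columns. For $X=\ell_1$, the requirement is that $a_{ij}\to0$ as $j\to\infty$. In any space, A4 holds if each row and column has finitely many nonzero entries.

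We now treat rows and columns together. Let $\Omega$ be the disjoint union of the column indices and the row indices. View $z=(x,y)$ as a sequence on $\Omega$, with $\|z\|=\|x\|+\|y\|$. The corresponding dual norm is the maximum of the two dual norms. Put

$$Bz=(|A|^\top y,\ |A|x).$$

Under A3, Lemma 2.1 gives $\|Bz\|_*\le\kappa\|z\|$. By A2, $|z|\cdot B|z|<\infty$.

A *truncation* is a finite set $T\subset\Omega$, consisting of a set $I$ of rows and a set $J$ of columns. Its *end effect* at $z$ is

$$E(T,z)=\big\|\big(B(|z|_{T^c})\big)_T\big\|_*=\max\Big\{\Big\|\Big(\sum_{j\notin J}|a_{ij}x_j|\Big)_{i\in I}\Big\|_*,\ \Big\|\Big(\sum_{i\notin I}|a_{ij}y_i|\Big)_{j\in J}\Big\|_*\Big\}.$$

The next lemma is a consequence of Lozanovskii's factorization. We prove it directly by the logarithmic maximization used for that theorem (see [7]).

**Lemma 2.2.** *Assume A3. Let $0\le u\in X\times Y$, $w\ge0$ and $\delta>0$ satisfy $u\cdot w\le\delta^2$. Then $\Omega$ has a partition into sets $H$ and $L$ with $\|u_H\|\le\delta$ and $\|w_L\|_*\le\delta$.*

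*Proof.* Put the indices with $u_k=0$ in $H$, and the remaining indices with $w_k=0$ in $L$. They affect neither bound. Let $K$ be the set of all other indices, and let $\mu_k=u_kw_k>0$ on $K$.

Suppose first that $K$ is finite and nonempty. Let $v$ maximize $\sum_{k\in K}\mu_k\log v_k$ over the vectors of norm at most one that are positive on $K$ and zero elsewhere. For any $h$ with $\|h\|\le1$, the derivative at $v$ in the direction $|h|_K-v$ is nonpositive. Hence

$$\sum_{k\in K}\mu_k\frac{|h_k|}{v_k}\le\sum_{k\in K}\mu_k\le\delta^2. \tag{2}$$

Put $k\in K$ in $H$ if $u_k\le\delta v_k$, and in $L$ otherwise. Then $\|u_H\|\le\delta$. For $k\in K\cap L$ we have $w_k=\mu_k/u_k\le\mu_k/(\delta v_k)$, so (2) gives $\|w_L\|_*\le\delta$.

If $K$ is infinite, partition its first $m$ elements in this way for each $m$. Pass to a subsequence along which each index eventually stays in one part. Both bounds survive in the limit by lower semicontinuity. ∎

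**Lemma 2.3.** *Assume A3. For every $z\in X\times Y$, every finite $S\subset\Omega$ and every $\eta>0$, there is a truncation $T\supseteq S$ with $E(T,z)<\eta$.*

*Proof.* We may assume $z\ge0$. Let $w=Bz$ and choose $\delta>0$ with $(\kappa+2)\delta<\eta$. Since $z\cdot w<\infty$, we can enlarge $S$ so that $\sum_{k\notin S}z_kw_k\le\delta^2$. Lemma 2.2, applied to $z_{S^c}$ and $w$, gives a partition $S^c=H\cup L$ with

$$\|z_H\|\le\delta,\qquad\|w_L\|_*\le\delta.$$

The finitely many series $(Bz)_k$, $k\in S$, converge. Hence there is a finite $L_0\subseteq L$ with $\|(Bz_{L\setminus L_0})_S\|_*\le\delta$.

Take $T=S\cup L_0$, so that $T^c=H\cup(L\setminus L_0)$. On $S$ we use $Bz_{T^c}=Bz_H+Bz_{L\setminus L_0}$. On $L_0$ we use $Bz_{T^c}\le w$. Therefore

$$0\le(Bz_{T^c})_T\le Bz_H+(Bz_{L\setminus L_0})_S+w_L,$$

and $E(T,z)\le\kappa\delta+2\delta<\eta$. ∎

The truncation in Lemma 2.3 depends on $z$. We next remove this dependence. A sequence $(T_n)$ is *exhausting* if each element of $\Omega$ lies in all but finitely many $T_n$. A sequence $(T_n,\varepsilon_n)$ is *adequate* if $(T_n)$ is exhausting, $0<\varepsilon_n\to0$, and

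$$\liminf_{n\to\infty}E(T_n,z)/\varepsilon_n=0\quad\text{for every }z\in X\times Y.$$

This definition does not involve $b$ or $c$.

**Lemma 2.4.** *Under A3 and A4, an adequate sequence exists. For every adequate sequence, $\mathbb N$ can be divided into consecutive finite blocks $\mathcal N_1,\mathcal N_2,\dots$ such that*

$$\min_{n\in\mathcal N_k}E(T_n,z)/\varepsilon_n\le\|z\|/k\quad\text{for all }k\text{ and all }z\in X\times Y. \tag{3}$$

*Proof.* Let $U$ be the product of the two unit balls, which is compact. Fix $i$ and $J$. Define $\Phi(x)_j=\operatorname{sgn}(a_{ij})|x_j|$ for $j\notin J$, and $\Phi(x)_j=0$ for $j\in J$. Then $\Phi$ maps the unit ball of $X$ continuously into itself. By A4, the function $\sum_{j\notin J}|a_{ij}x_j|=(A\Phi(x))_i$ is continuous on that ball. The same holds for columns. Thus $E(T,\cdot)$, a norm of finitely many such sums, is continuous on $U$.

Fix $k$, and let $T$ range over the truncations that contain the first $k$ rows and columns. By Lemma 2.3, the relatively open sets $\{z\in U:E(T,z)<1/k^2\}$ cover $U$. Choose a finite subcover and give each of its truncations the tolerance $1/k$. List these finite families for $k=1,2,\dots$. Since $E(T,\cdot)$ is positively homogeneous, the resulting sequence is adequate.

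Now take any adequate sequence, and suppose that the first $k-1$ blocks end at $m$. The sets $\{z\in U:E(T_n,z)<\varepsilon_n/k\}$, $n>m$, cover $U$. Let $\mathcal N_k$ extend to the largest index in a finite subcover. Homogeneity gives (3). ∎

## 3 Strong duality

We begin by showing that ordinary truncations can miss strong duality, however their rows and columns are selected.

**Example 3.1.** Let $X=\ell_1$ and $Y=\ell_\infty$, and consider

$$\inf\Big\{-\sum_jx_j:\quad x_1=\tfrac12,\quad x_i-2x_{i-1}=-3\cdot2^{-i}\ \ (i\ge2),\quad x\ge0\Big\}.$$

Hypotheses A1–A4 hold. The dual constraints are $y_j-2y_{j+1}\le-1$. The solutions $x_j=2^{-j}$ and $y_i=1$ are feasible and both have value $-1$, so strong duality holds.

Keep only the rows in $I$ and the columns in $J$, with $1\in I\cap J$. Let $m$ be the largest integer with $\{1,\dots,m\}\subseteq I\cap J$. If $m+1\in I$, then $m+1\notin J$. The first $m+1$ equations force $x_{m+1}=2^{-m-1}$, so the truncated primal is infeasible. If $m+1\notin I$, then $y_{m+1}=0$, and the first $m$ dual constraints force $y_1\le1-2^m$. Hence no exhausting sequence of ordinary truncations has an accumulating sequence of feasible pairs.

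For a truncation $T$ and a tolerance $\varepsilon\ge0$, we use instead the problems

$$P(T,\varepsilon)\qquad\inf\{c\cdot x+\varepsilon\|x\|:\ \|(Ax-b)_I\|_*\le\varepsilon,\ x\in\mathbb R^J_+\},$$

$$D(T,\varepsilon)\qquad\sup\{b\cdot y-\varepsilon\|y\|:\ \|(A^\top y-c)^+_J\|_*\le\varepsilon,\ y\in\mathbb R^I\}.$$

Finite vectors are extended by zeros. These problems use only the data indexed by $I$ and $J$, and they need the monotone norms only on finitely supported sequences. They are linear programs for weighted $\ell_1$ and $\ell_\infty$ norms, and finite convex programs in general.

On $\mathbb R_+^J\times\mathbb R^I$ define

$$\Lambda_\varepsilon(x,y)=c\cdot x+b\cdot y-y\cdot Ax+\varepsilon\|x\|-\varepsilon\|y\|.$$

Its supremum over $y$ is the objective of $P(T,\varepsilon)$ if $x$ is feasible, and $+\infty$ otherwise. Its infimum over $x$ is the objective of $D(T,\varepsilon)$ if $y$ is feasible, and $-\infty$ otherwise. So the *optimal pairs* of $(T,\varepsilon)$, meaning the feasible pairs with equal objective values, are exactly the saddle points of $\Lambda_\varepsilon$.

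Every feasible pair of $(T,\varepsilon)$ satisfies

$$|(Ax-b)_i|\le\varepsilon\|e^i\|\quad(i\in I),\qquad s_j\ge-\varepsilon\|e^j\|\quad(j\in J). \tag{4}$$

In an optimal pair, $x$ minimizes $s\cdot x+\varepsilon\|x\|$ over $\mathbb R_+^J$. Replacing $x_j$ by zero does not increase the norm, so

$$x_js_j\le0\quad\text{for all }j. \tag{5}$$

**Proposition 3.2.** *Assume only A1 and A2, and fix monotone norms on the finitely supported sequences. Let $(T_n)$ be exhausting, let $0\le\varepsilon_n\to0$, and let $(x(n),y(n))$ be an optimal pair of $(T_n,\varepsilon_n)$. Suppose that, for some $(\bar x,\bar y)\in X\times Y$,*

$$x(n)\to\bar x,\qquad y(n)\to\bar y,\qquad Ax(n)\to A\bar x,\qquad A^\top y(n)\to A^\top\bar y. \tag{6}$$

*Then $(\bar x,\bar y)$ is an optimal pair of $(P)$ and $(D)$.*

*Proof.* Passing to the limit in (4) shows that the pair is feasible. Passing to the limit in (5) gives $\bar x_j\bar s_j\le0$ for every $j$. Now apply (1). ∎

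This is the limiting argument of [5, 21, 22], and the case $\varepsilon_n=0$ contains Theorem 3.2 of [5]. The converse rests on the following estimate.

**Lemma 3.3.** *Assume A3. Let $\hat z=(\hat x,\hat y)$ be feasible for $(P)$ and $(D)$, and put $\gamma=c\cdot\hat x-b\cdot\hat y$. Suppose that $E:=E(T,\hat z)<\varepsilon$.*

1. *The pair $\hat z_T$ is feasible for $(T,\varepsilon)$, and $c\cdot\hat x_J-b\cdot\hat y_I\le\gamma+E\|\hat z\|$.*
2. *An optimal pair of $(T,\varepsilon)$ exists, and every such pair $z$ satisfies*

$$\|z\|\le\frac{\gamma+(\varepsilon+E)\|\hat z\|}{\varepsilon-E}. \tag{7}$$

*Proof.* Write $(x',y')=\hat z_T$, $f=(A\hat x_{J^c})_I$ and $g=(A^\top\hat y_{I^c})_J$. Then $\|f\|_*\le E$, $\|g\|_*\le E$, and

$$(b-Ax')_I=f,\qquad(c-A^\top y')_J=\hat s_J+g.$$

Since $\hat s\ge0$, the pair $(x',y')$ is feasible. For all $x\in\mathbb R_+^J$ and $y\in\mathbb R^I$,

$$\Lambda_0(x',y)=c\cdot x'+f\cdot y,\qquad\Lambda_0(x,y')=b\cdot y'+(\hat s+g)\cdot x. \tag{8}$$

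Evaluating both expressions at $(x',y')$ and using (1) gives

$$c\cdot x'-b\cdot y'=\hat s\cdot x'+g\cdot x'-f\cdot y'\le\gamma+E\|\hat z\|.$$

This proves the first claim. Combining it with (8) and $\hat s\cdot x\ge0$, we obtain for every $z=(x,y)\in\mathbb R_+^J\times\mathbb R^I$

$$\Lambda_\varepsilon(x',y)-\Lambda_\varepsilon(x,y')\le\gamma+(\varepsilon+E)\|\hat z\|-(\varepsilon-E)\|z\|. \tag{9}$$

At a saddle point the left side is nonnegative, which gives (7).

For existence, choose $R$ larger than the right side of (7). By the minimax theorem, the continuous convex-concave function $\Lambda_\varepsilon$ has a saddle point on the compact convex part of its domain where $\|x\|\le R$ and $\|y\|\le R$. This set contains $(x',y')$, so (9) shows that the saddle point satisfies (7). Both added constraints are therefore slack. By convexity and concavity, the point remains a saddle point when they are removed. ∎

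Define

$$\rho=\inf\{\|x\|+\|y\|:\ (x,y)\text{ is an optimal pair of }(P)\text{ and }(D)\},$$

with $\inf\emptyset=\infty$. Thus strong duality holds exactly when $\rho<\infty$.

**Theorem 3.4. Strong Duality:** *Assume A1–A4. An adequate sequence $(T_n,\varepsilon_n)$ exists and can be chosen from $A$ and the norms alone. Fix any adequate sequence. Let $z(n)$ be any optimal pair of $(T_n,\varepsilon_n)$ and put $r_n=\|z(n)\|$, with $r_n=\infty$ if there is no such pair. Then:*

1. *$\liminf_n r_n=\rho$. In particular, strong duality holds if and only if $(z(n))$ has a bounded subsequence.*
2. *Every bounded subsequence has an accumulation point, and each of its accumulation points is an optimal pair of $(P)$ and $(D)$.*
3. *Let $n_k$ minimize $r_n$ over the block $\mathcal N_k$ of Lemma 2.4. Then $r_{n_k}\to\rho$. If $\rho<\infty$, optimal pairs of norm $\rho$ exist, and every accumulation point of $(z(n_k))$ is one of them. If there is only one, $z(n_k)$ converges to it.*

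*Proof.* The existence of the sequence is Lemma 2.4.

A bounded subsequence lies in a product of balls, which is compact and metrizable. It therefore has a further subsequence that converges to some $\bar z\in X\times Y$. By scaling, A4 holds on balls of every radius, so (6) holds along any such subsequence. Proposition 3.2 shows that $\bar z$ is an optimal pair. This proves the second claim. Together with lower semicontinuity of the norm, it also gives

$$\liminf_nr_n\ge\rho. \tag{10}$$

Now let $\hat z$ be any optimal pair of $(P)$ and $(D)$, and let $k>\|\hat z\|$. By (3), some $n\in\mathcal N_k$ has $E(T_n,\hat z)/\varepsilon_n\le\|\hat z\|/k<1$. Lemma 3.3 with $\gamma=0$ gives

$$r_{n_k}\le r_n\le\frac{k+\|\hat z\|}{k-\|\hat z\|}\,\|\hat z\|.$$

Letting $k\to\infty$ and taking the infimum over $\hat z$ yields $\limsup_kr_{n_k}\le\rho$. This inequality is trivial if $\rho=\infty$. With (10), it proves the first claim and shows that $r_{n_k}\to\rho$.

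If $\rho<\infty$, the pairs $z(n_k)$ exist for large $k$ and lie in a compact set. Their accumulation points are optimal pairs of norm at most $\rho$, hence of norm $\rho$. If there is only one such pair, the sequence converges to it. ∎

Conditions C1 and C2 of [5] assume that the truncations are solvable, and C5 assumes that their solutions accumulate. For our truncations, all three follow from strong duality along a subsequence. That subsequence can be thinned until the $T_n$ increase. After the rows and columns are renumbered, its truncations are initial segments as in [5].

If the norms may depend on the problem, as the sets in C1–C5 do, then A3 and A4 need not be assumed.

**Corollary 3.5.** *Assume A1 and A2. Suppose that $X$ and $Y$ are solid and that each contains a strictly positive sequence. Then strong duality holds if and only if the hypotheses of Proposition 3.2 can be met. In that case they can be met with weighted maximum norms, so that all the truncations are linear programs.*

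*Proof.* Sufficiency is Proposition 3.2. Conversely, let $(\hat x,\hat y)$ be an optimal pair. Choose strictly positive $u\in X$ and $v\in Y$ with $u\ge\hat x$ and $v\ge|\hat y|$. Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be the spaces on which the norms $\sup_j|x_j|/u_j$ and $\sup_i|y_i|/v_i$ are finite. These weighted $\ell_\infty$ spaces satisfy A1–A4 and contain the optimal pair. Theorem 3.4 gives a bounded subsequence of optimal pairs, and a further subsequence satisfies (6). ∎

For fixed norms, A4 cannot be omitted from Theorem 3.4.

**Example 3.6.** Let $X=\ell_1$ and $Y=\ell_\infty$. Minimize $\sum_jx_j/j$ subject to $\sum_jx_j=1$ and $x\ge0$, all other constraints being $0=0$. Hypotheses A1–A3 hold, and the infimum $0$ is not attained. Take any truncation with $1\in I$ and $m=\max J$, and any $\varepsilon<1$. Then $x=(1-\varepsilon)e^m$ and $y=(1/m+\varepsilon)e^1$ are feasible, and both have value $(1-\varepsilon)(1/m+\varepsilon)$. Thus every such truncation has an optimal pair of norm at most $2$, although strong duality fails.

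## 4 An exact formula for the duality gap

The duality gap can vanish without the optimal values being attained. The same truncations detect this case, and they measure the gap when it is positive. For $R\ge0$, let

$$\Gamma(R)=\inf\{c\cdot x-b\cdot y:\ (x,y)\text{ is feasible for }(P)\text{ and }(D),\ \|x\|+\|y\|\le R\}.$$

Define $\Gamma_n(R)$ in the same way, using the feasible pairs of $(T_n,\varepsilon_n)$.

**Theorem 4.1. Duality Gap:** *Assume A1–A4 and let $(T_n,\varepsilon_n)$ be adequate. Then $\liminf_n\Gamma_n(R)=\Gamma(R)$ for every $R\ge0$. Consequently,*

$$\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \Gamma_n(R)=\begin{cases}V(P)-V(D)&\text{if }(P)\text{ and }(D)\text{ are both feasible},\\ +\infty&\text{otherwise.}\end{cases}$$

*Proof.* Let $\hat z$ be a feasible pair of $(P)$ and $(D)$ with $\|\hat z\|\le R$ and gap $\gamma$. For infinitely many $n$ we have $E(T_n,\hat z)<\varepsilon_n$. For these $n$, the first part of Lemma 3.3 gives $\Gamma_n(R)\le\gamma+\varepsilon_nR$. Hence $\liminf_n\Gamma_n(R)\le\Gamma(R)$.

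For the reverse inequality, we may suppose that $\liminf_n\Gamma_n(R)<\infty$. Choose minimizers $(x(n),y(n))$ along a subsequence that realizes this lower limit. By compactness, we may assume that they converge to a pair $(\bar x,\bar y)$ of norm at most $R$. This pair is feasible for $(P)$ and $(D)$ by A4 and (4). The constraints of the truncations give

$$c\cdot x(n)-b\cdot y(n)=s(n)\cdot x(n)+y(n)\cdot(Ax(n)-b)\ge\sum_js_j(n)^+x_j(n)-\varepsilon_nR.$$

Each term of the last sum is nonnegative and tends to $\bar s_j\bar x_j$. Fatou's lemma and (1) yield

$$\liminf_n\Gamma_n(R)\ge c\cdot\bar x-b\cdot\bar y\ge\Gamma(R).$$

The final formula follows by letting $R\to\infty$ in the definition of $\Gamma(R)$. ∎

The proof does not require either objective function to be continuous.

## 5 Application to infinite-horizon planning

### 5.1 Explicit horizons and tolerances

Assume A1–A4 with $X=\ell_p$, $1\le p<\infty$. Weights can be absorbed by rescaling the variables. Let $0<\varepsilon_n\to0$. Choose strictly increasing initial segments $J_n$ of columns and $I_n$ of rows such that, for all $x\in X$ and $y\in Y$,

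$$\Big\|\Big(\sum_{i\notin I_n}|a_{ij}y_i|\Big)_{j\in J_n}\Big\|_*\le\varepsilon_n^2\|y\|,\qquad\Big\|\Big(\sum_{j\notin J_{n+1}}|a_{ij}x_j|\Big)_{i\in I_n}\Big\|_*\le\varepsilon_n^2\|x\|. \tag{11}$$

These sets can be chosen in the order $J_1,I_1,J_2,I_2,\dots$, because the dual norms of the tails of each row and column tend to zero. Indeed, if this failed for a row, the row would stay bounded away from zero on a sequence in the unit ball whose supports move to infinity. That contradicts A4 at the origin, and the same argument applies to columns.

In a staircase problem, each period has finitely many variables and constraints, and the constraints of period $t$ involve only the variables of periods $t-1$ and $t$. Let $J_n$ consist of the variables of the first $n$ periods, and $I_n$ of the constraints of the first $n+1$ periods. Both left sides in (11) then vanish.

**Theorem 5.1.** *Assume A1–A4 with $X=\ell_p$, $1\le p<\infty$, and let $T_n$ consist of the sets $I_n$ and $J_n$ above. If $\sum_n\varepsilon_n^p=\infty$, then $(T_n,\varepsilon_n)$ is adequate, so Theorems 3.4 and 4.1 apply. If $\varepsilon_n=n^{-1/p}$, then $r_n\to\rho$ along a set of indices of density one.*

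*Proof.* Fix $z=(x,y)$ and put $\alpha_n=\|x_{J_{n+1}\setminus J_n}\|$. Then $\sum_n\alpha_n^p<\infty$. By (11) and Lemma 2.1,

$$E(T_n,z)\le\kappa\alpha_n+\varepsilon_n^2\|z\|.$$

Since $\sum_n\varepsilon_n^p=\infty$, we have $\liminf_n\alpha_n/\varepsilon_n=0$. The sequence is therefore adequate.

Now let $\varepsilon_n=n^{-1/p}$. If $\rho=\infty$, then $r_n\to\infty$ by (10). Otherwise take $z$ to be an optimal pair of norm $\rho$. By Kronecker's lemma, the averages of the nonnegative numbers $n\alpha_n^p$ tend to zero. Hence $\alpha_n/\varepsilon_n\to0$ along a set of density one. Along that set, (7) and (10) give $r_n\to\rho$. ∎

For a staircase problem with $X=\ell_1$ and $Y=\ell_\infty$, the procedure is simple. In the $n$th truncation, add $1/n$ to every cost and allow a total constraint violation of $1/n$. Strong duality holds exactly when the primal and dual solutions of these linear programs stay bounded along a subsequence.

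### 5.2 Sharpness of the tolerances and the choice of truncations

The divergence condition in Theorem 5.1 cannot be weakened.

**Example 5.2.** Let $X=\ell_p$, let $Y$ be its conjugate space, and let $c=0$. Define $(Ax)_1=x_1$ and $(Ax)_i=x_i-x_{i-1}/2$ for $i\ge2$. Here $J_n=\{1,\dots,n\}$ and $I_n=\{1,\dots,n+1\}$. The vector $y$ with $y_i=2^{i-n-1}$ on $I_n$, and zero elsewhere, satisfies

$$\|y\|_1<2,\qquad y\cdot Ax=x_{n+1}\quad\text{for all }x. \tag{12}$$

Suppose that $\sum_n\varepsilon_n^p<\infty$. Put $\hat x_1=0$, $\hat x_{n+1}=3\varepsilon_n$ and $b=A\hat x$. Then $(\hat x,0)$ is an optimal pair. However, (12) gives $\|(Ax-b)_{I_n}\|_*>3\varepsilon_n/2$ for every $x$ supported on $J_n$. Every truncated primal is infeasible.

In general lattices, initial segments in the given order may fail for every choice of vanishing tolerances. This is why Lemma 2.3 selects the sets.

**Example 5.3.** Combine two independent problems. The first is Example 3.1. The second has the matrix of Example 5.2, zero costs, right hand side $A(1,1,\dots)$, primal space $\ell_\infty$ and dual space $\ell_1$. Use the sums of the component norms. Then A1–A4 and strong duality hold.

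Interleave the problems so that the first has the odd columns and the even rows. Suppose that initial segments contain $M_t$ columns and $N_t$ rows of problem $t$. Then $M_1\ge M_2$ and $N_2\ge N_1$. If $N_1>M_1$, then $N_2>M_2$, and (12) shows that the truncated primal is infeasible for $\varepsilon\le1/2$. If $N_1\le M_1$, then (4) forces $y_1\le(1-\varepsilon)(1-2^{N_1})$ in the first problem. Thus $r_n\to\infty$ for every exhausting sequence of initial segments with $\varepsilon_n\to0$.

## 6 Application to interior point conditions

We finish with a sufficient condition that does not mention optimal solutions. In reflexive spaces, results of this kind are classical [20]. For constraints in $\ell_\infty$, conditions that yield summable multipliers were given by Dechert [3] and by Le Van and Saglam [12]. Our lemmas give optimal sequences on both sides, in any lattices satisfying A3 and A4.

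**Theorem 6.1.** *Assume A1–A4. Suppose that there are $\delta,R>0$ with the following property. For all finitely supported $f,g$ with $\|f\|_*\le\delta$ and $\|g\|_*\le\delta$, the problems with data $(b+f,c+g)$ have a feasible pair of norm at most $R$. Then strong duality holds, and $\rho\le\beta R/\delta$, where $\beta=\max\{\|b\|_*,\|c\|_*\}$.*

*Proof.* Fix $0<\varepsilon<\delta$ and a feasible pair $\hat z$ of $(P)$ and $(D)$. Lemma 2.3 gives an exhausting sequence with $E(T_n,\hat z)\le\varepsilon/2$. By Lemma 3.3, optimal pairs of $(T_n,\varepsilon)$ exist and are bounded. By A4, (5) and lower semicontinuity, they have an accumulation point $z=(x,y)\in X\times Y$ with

$$x\ge0,\qquad\|Ax-b\|_*\le\varepsilon,\qquad\|(-s)^+\|_*\le\varepsilon,\qquad x_js_j\le0\ \text{ for all }j. \tag{13}$$

In particular, $c\cdot x-b\cdot y=s\cdot x+y\cdot(Ax-b)\le\varepsilon\|z\|$.

Let $(\tilde x,\tilde y)$ be a feasible pair of norm at most $R$ for the data $(b+f,c+g)$. By A2 and (13),

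$$(c+g)\cdot x\ge\tilde y\cdot Ax\ge b\cdot\tilde y-\varepsilon\|\tilde y\|,\qquad c\cdot\tilde x-(b+f)\cdot y=s\cdot\tilde x\ge-\varepsilon\|\tilde x\|.$$

Adding these inequalities gives

$$f\cdot y-g\cdot x\le\varepsilon\|z\|+(\beta+\varepsilon)R.$$

By A3, the norm of a sequence is the supremum of the norms of its finite sections. The supremum of the left side over $f$ and $g$ is therefore $\delta\|z\|$. Hence $\|z\|\le(\beta+\varepsilon)R/(\delta-\varepsilon)$.

Let $\varepsilon\to0$ and take an accumulation point of these bounded pairs. It has norm at most $\beta R/\delta$, and by A4 it satisfies (13) with $\varepsilon=0$. By (1), it is an optimal pair. ∎
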